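\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\T}{^\intercal}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{Sharp Spectral Bounds Along the Iterations of a Preconditioned Primal-Dual Newton Method for Compressed Sensing Problems\\ \vspace{0.5cm}\textnormal{January 2027}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the preconditioner of Dassios, Fountoulakis and Gondzio for the primal-dual Newton Conjugate Gradients (pdNCG) method in Compressed Sensing (CS). Their spectral bound assumes a restricted isometry property, describes the method near its limit, and does not separate all eigenvalues from zero. For randomly oriented measurement matrices with nearly orthonormal rows we remove the restricted isometry assumption and allow any signal and any dictionary. Along the iterations, and at the limit, the preconditioned spectrum lies in an explicit interval, apart from a counted number of outliers. At the limit there are at most three. For orthonormal rows both endpoints are sharp. For noisy measurements, a low-rank correction built from earlier matrix-vector products gives a bound on the whole condition number, which does not deteriorate with the smoothing parameter.
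\end{abstract}

\section{Introduction}

In CS an unknown signal $\tilde x\in\R^n$ is observed through
$$
b=A\tilde x+e,
$$
where $A\in\R^{m\times n}$, $m<n$, and $e$ is noise. Given a real or complex $n\times l$ dictionary $W$, one reconstructs the signal by minimizing $c\|W^*x\|_1+\frac12\|Ax-b\|^2$ with $c>0$. Both $\ell_1$-analysis and isotropic Total-Variation (iTV) have this form. The pdNCG method \cite{cgm,dfg} smooths the $\ell_1$-norm with a parameter $\mu>0$ and solves a sequence of Newton systems by Preconditioned Conjugate Gradients (PCG). The system matrix and the preconditioner of \cite{dfg} are
\begin{equation}\label{eq:BN}
B=H+A\T A \quad\mbox{and}\quad N=H+\rho I,
\end{equation}
where $\rho>0$ and $H\succeq0$ carries the curvature of the smoothed norm. For small $\mu$, matrix $H$ typically has many very large eigenvalues and a group of very small ones. We call the directions which belong to the latter \emph{flat}. The speed of PCG is decided by the behaviour of $A$ on these directions, which themselves depend on $A$.

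\subsection{Conditions on the CS matrices}

Theorem 5.1 of \cite{dfg} uses two conditions. One is near orthonormality of the rows,
\begin{equation}\label{eq:rows}
\|AA\T-I\|\le\delta .
\end{equation}
The other is the Restricted Isometry Property adapted to $W$ (W-RIP). It asks that $|\,\|AWz\|^2-\|Wz\|^2|\le\delta_\sigma\|Wz\|^2$ for all $\sigma$-sparse $z$, with $\delta_\sigma<1/2$, where $\sigma$ counts the large components of $W^*x$.

We keep \eqref{eq:rows} and replace W-RIP by a random choice of $A$ among the matrices with a given $AA\T$.

\medskip
\noindent\textit{Standing assumption.} $A=A_0O$, where $A_0$ is any fixed matrix satisfying \eqref{eq:rows} with $\delta<1$, and $O$ is a uniformly (Haar) distributed orthogonal matrix. The quantities $W$, $\tilde x$ and $e$ are independent of $O$, and $\dim\Ker(W^*)\le m$.
\medskip

Kernels are taken in $\R^n$. The last condition gives $\Ker(W^*)\cap\Ker(A)=\{0\}$ almost surely, as is assumed in \cite{dfg}. No sparsity of $W^*\tilde x$ is required.

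\subsection{Earlier work}

The preconditioner in \eqref{eq:BN} originates in \cite{fgz}, where $H$ is diagonal, $\rho=m/n$, and the spectrum is bounded through a restricted isometry constant. Related estimates for reweighted least squares appear in \cite{kms,lpgm}.

Sharp estimates are known in randomized sketching, where the random matrix is independent of the problem. See \cite{lp1} for bounds in terms of an effective dimension and \cite{lp2} for orthogonal sketches. For Hessians which depend on Gaussian data, asymptotic spectra have been obtained at critical points by the Kac--Rice formula \cite{ams,mbb}, and along gradient descent by conditioning \cite{mw}. These results do not cover general dictionaries with arbitrarily small smoothing, or a sequence of Newton steps.

Our proofs borrow the conditioning technique of \cite{bolt}, in its orthogonal form \cite{vamp}, and the change of variables behind the Kac--Rice formula. They also use Gordon's inequality \cite{gordon}, which was applied to matrices with orthonormal rows in \cite{th}.

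\subsection{Contribution}

There are three contributions.

First, Theorem \ref{thm:main} bounds the spectrum of $N^{-1}B$ from both sides, flat directions included, for every dictionary. W-RIP is replaced by a count: the effective number of flat directions should be below $m$ by some margin. This threshold cannot be raised, and for orthonormal rows the endpoints of our interval cannot be improved.

Second, the theorem applies to the matrices which pdNCG actually forms, from any fixed starting point, as well as to their limit. That the preconditioner works in early iterations was observed numerically in \cite{dfg}. The main step of the proof shows that solving a convex subproblem exactly reveals little more about $A$ than one matrix-vector product does.

Third, for noisy measurements we bound the whole condition number. At the limit this holds for $N$ itself, and along the iterations for a low-rank correction of $N$. The resulting number of PCG iterations per system does not grow with $1/\mu$ as long as the margin above is maintained.

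Two restrictions should be kept in mind. The theorem is probabilistic and does not cover a fixed matrix such as a partial DCT; for those we have only Lemma \ref{lem:det}. Also, the number of flat directions is a computable input to the bound, as $\sigma$ is in \cite{dfg}. We do not prove that the iterates keep it below $m$.

\subsection{Format of the paper and notation}

Section \ref{sec:method} describes pdNCG and the way in which it accesses the data. Section \ref{sec:prec} contains the main theorem, its sharpness and its consequences for PCG. Section \ref{sec:concl} concludes. The probabilistic lemmas are proved in the appendices.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the semidefinite order. All projectors are orthogonal. We set
$$
\alpha:=m/n,\qquad \underline m:=\min\{m,n-m\}.
$$
The projector onto the row space of $A$ is $P$, and $Q:=I-P$. The corresponding projectors for $A_0$ are $P_0$ and $Q_0$. By \eqref{eq:rows},
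\begin{equation}\label{eq:sandwich}
(1-\delta)(H+P)\preceq B\preceq(1+\delta)(H+P).
\end{equation}

\section{Primal-dual Newton conjugate gradients method}\label{sec:method}

\subsection{Smoothing and the Newton systems}

Let $W_i$ be the $i$th column of $W$. Put $\Omega_i:=[Re\,W_i,\ Im\,W_i]$, $y_i:=\Omega_i\T x$ and $D_i:=(\mu^2+\|y_i\|^2)^{-1/2}$. The smoothed problem is
\begin{equation}\label{eq:prob}
\mbox{minimize}\ \ f(x):=R(x)+\tfrac12\|Ax-b\|^2,\qquad R(x):=c\sum_{i=1}^l(D_i^{-1}-\mu).
\end{equation}
Its unique solution is denoted by $x_{c,\mu}$. The method maintains $x$ and dual variables $g_i\in\R^2$ with $\|g_i\|\le1$. An iteration solves $B\Delta x=-\nabla f(x)$, exactly or approximately, with
\begin{equation}\label{eq:H}
H=c\sum_{i=1}^l D_i\,\Omega_i\Big(I_2-\tfrac12D_i(g_iy_i\T+y_ig_i\T)\Big)\Omega_i\T .
\end{equation}
It then updates $g$ as a function of $(x,g,\Delta x)$ and performs a line-search along $\Delta x$. For $g_i=D_iy_i$, matrix \eqref{eq:H} equals $\nabla^2R(x)$. Since $1-D_i^2\|y_i\|^2=\mu^2D_i^2$ and $1-D_i\|y_i\|\ge\mu^2D_i^2/2$, we have
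\begin{equation}\label{eq:Hlow}
\nabla^2R(x)\succeq c\mu^2\sum_{i}D_i^3\,\Omega_i\Omega_i\T,
\qquad
H\succeq\frac{c\mu^2}{2}\sum_{i}D_i^3\,\Omega_i\Omega_i\T .
\end{equation}
In particular, $B$ is positive definite almost surely.

\subsection{Access to the data}\label{subsec:access}

The analysis uses only the way in which $H$ comes to depend on $A$.

\begin{definition}\label{def:proc}
A \emph{procedure} consists of $k\ge1$ steps. Step $i$ produces a point $x_i$ and returns the \emph{answer} $(x_i,\ Ax_i-b,\ A\T(Ax_i-b))$. Each step is of one of two types, fixed in advance.
\begin{itemize}
\item[-] In an \emph{explicit} step, $x_i$ is a function of the earlier answers.
\item[-] In an \emph{implicit} step, a convex $C^2$ function $R_i$ on $\R^n$ is chosen from the earlier answers, and $x_i$ minimizes $R_i(x)+\frac12\|Ax-b\|^2$. The run is abandoned if there is no minimizer with positive definite Hessian.
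\end{itemize}
The output is a matrix $H\succeq0$, which is a function of the answers. All choices are Borel measurable. The number of implicit steps is denoted by $j$.
\end{definition}

The answer at an affine combination of $x_1,\dots,x_i$ is the same combination of their answers, so it requires no further step. We are interested in three cases, none of which is abandoned with positive probability.

\begin{itemize}
\item[(a)] \textit{The limit.} One implicit step with $R_1=R$ gives $x_{c,\mu}$ and $H=\nabla^2R(x_{c,\mu})$. Here $k=j=1$.
\item[(b)] \textit{Exact Newton steps.} Start with an explicit step at the initial point. In each iteration $x+\Delta x$ minimizes the sum of $\frac12\|A\cdot-b\|^2$ and a known convex quadratic, which is one implicit step. The line-search stays in the affine hull of the points produced. After $j$ iterations, matrix \eqref{eq:H} is the output of a procedure with $k=j+1$.
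\item[(c)] \textit{Inexact Newton steps.} Start in the same way. A product $A\T Av$ is obtained from an explicit step at $x_1+v$. If the systems are solved by PCG, started from zero and stopped by the usual residual test, then $j=0$ and $k-1$ is the total number of PCG iterations made so far.
\end{itemize}

In (b) and (c) the parameters $c$ and $\mu$ may change during the run. Hence the continuation framework of \cite{dfg} is included.

\section{Preconditioning}\label{sec:prec}

We first isolate the part of the spectrum which is easy to bound. Following \cite{dfg}, fix $x$ and $\nu>0$, and let $\mathcal B:=\{i: D_i<\nu\}$ and $\sigma:=|\mathcal B|$. Put
$$
d_0:=\dim\Ker(W^*_{\mathcal B^c}),\qquad
\Lambda:=c\mu^2\nu^3\lambda_{min}\big(Re(W_{\mathcal B^c}W^*_{\mathcal B^c})\big),\qquad
\chi:=1+\delta-\rho,
$$
where $\lambda_{min}$ is the smallest nonzero eigenvalue. For $H=\nabla^2R(x)$, under W-RIP and for $\rho\in[\delta_\sigma,1/2]$, Theorem 5.1 of \cite{dfg} states that an eigenvalue $\lambda$ of $N^{-1}B$ satisfies
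\begin{equation}\label{eq:old}
|\lambda-1|\le\frac{C_\chi}{\Lambda+\rho}
\quad\mbox{or}\quad
|\lambda-1|\le\frac{C_\chi}{\rho},
\qquad C_\chi:=\frac{\chi+1+\sqrt{5\chi^2-2\chi+1}}2 .
\end{equation}
The first bound is stated for eigenvectors of $N^{-1/2}BN^{-1/2}$ outside $\Ker(W^*_{\mathcal B^c})$, and the second for those inside it. The argument given for the first bound needs the eigenvector to be orthogonal to this kernel. The following counting form avoids that difficulty. It needs no W-RIP and has a smaller constant, as $C_\chi>\max\{1,\chi\}$.

\begin{lemma}\label{lem:det}
Let $A$ be any matrix satisfying \eqref{eq:rows}, $H=\nabla^2R(x)$ and $0<\rho\le1/2$. Every eigenvalue of $N^{-1}B$ satisfies $|\lambda-1|\le\chi/\rho$, and all but at most $2d_0$ satisfy $|\lambda-1|\le\chi/(\Lambda+\rho)$.
\end{lemma}

\begin{proof}
For all $v$ we have $|v\T(B-N)v|\le\chi\|v\|^2$ and $v\T Nv\ge\rho\|v\|^2$. By \eqref{eq:Hlow}, $v\T Nv\ge(\Lambda+\rho)\|v\|^2$ on a subspace of codimension $d_0$. Apply the Courant--Fischer theorem at both ends of the spectrum.
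\end{proof}

The remaining eigenvalues may be a fixed fraction of all $n$. Neither \eqref{eq:old} nor Lemma \ref{lem:det} keeps them away from zero. To treat them we measure the number of flat directions by the \emph{effective dimension}
$$
d:=\tr\big(\alpha(H+\alpha I)^{-1}\big).
$$
By \eqref{eq:Hlow}, every matrix \eqref{eq:H} satisfies
\begin{equation}\label{eq:dd0}
d\le d_0+2m/\Lambda .
\end{equation}
For $t>0$ define the angles
$$
\phi:=\arcsin\sqrt{m/n},\qquad \theta:=\arcsin\min\{1,\sqrt{d/n}+t\},
$$
and the numbers
\begin{equation}\label{eq:lam}
\lambda_-:=\sin^2\big(\max\{\phi-\theta,0\}\big),\qquad
\lambda_+:=\sin^2\big(\min\{\phi+\theta,\pi/2\}\big).
\end{equation}
Thus $0\le\lambda_-\le\alpha\le\lambda_+\le1$. Finally, let $\Pi$ be the projector onto the span of the vectors $Q(x_i-x_1)$, $i\le k$, and define the \emph{corrected preconditioner}
$$
N_\Pi:=H+\rho(I-\Pi).
$$
Notice that $N_\Pi=N$ when $k=1$.

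\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $H$ be the output of a procedure with $k$ steps, $j$ of them implicit, which is completed almost surely. Let $p\in(0,1)$ and
\begin{equation}\label{eq:t}
t:=\left(C\,\frac{(j+1)k+j^2\log n+\log(1/p)}{\underline m}\right)^{1/2}.
\end{equation}
For $\rho\in(0,1]$ put
$$
\ell_-:=\frac{(1-\delta)\lambda_-}{\max\{\rho,\alpha\}},\qquad
\ell_+:=\frac{(1+\delta)\lambda_+}{\min\{\rho,\alpha\}} .
$$
\begin{itemize}
\item[(i)] With probability at least $1-p$, for all $\rho\in(0,1]$, matrix $N^{-1}B$ has at most $k$ eigenvalues below $\ell_-$ and at most $2k$ eigenvalues above $\ell_+$.
\item[(ii)] Suppose that $\tilde x$ is fixed, $e\sim\mathcal N(0,\varepsilon^2I_m)$ with $\varepsilon>0$, and either $j=0$ or $k=1$. Let $\Delta$ be the distance from $\tilde x$ to the affine hull of $x_1,\dots,x_k$, and
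$$
\kappa:=8+\frac{16\,\Delta^2}{\varepsilon^2(n-m)} .
$$
With probability at least $1-2p$, for all $\rho\in(0,1]$,
\begin{equation}\label{eq:cond}
\frac{\ell_-}{\kappa}\,N_\Pi\ \preceq\ B\ \preceq\ \frac{1+\delta}{\rho}\,N_\Pi ,
\end{equation}
and $v\T Bv\ge\ell_-\,v\T N_\Pi v$ on a subspace of codimension one.
\end{itemize}
\end{theorem}

The proof rests on a proposition which confines the dependence between $H$ and $A$ to a small subspace. Call a subspace $\V\subseteq\R^n$ \emph{good} if it is invariant under $P$, if $\dim Q\V\le k$ and $\dim P\V\le2k$, and if the projector $E$ onto $\V^\perp$ satisfies
\begin{equation}\label{eq:good}
\lambda_-(H+\alpha E)\preceq\alpha(H+PE)\preceq\lambda_+(H+\alpha E).
\end{equation}

\begin{proposition}\label{prop:good}
Fix $\tilde x$ and $e$, and let the procedure and $t$ be as in Theorem \ref{thm:main}, with $t<1$. With probability at least $1-p$ there is a good subspace $\V$ which contains $x_1-\tilde x,\dots,x_k-\tilde x$. If $j=0$, it can be chosen so that $Q\V$ is spanned by the vectors $Q(x_i-\tilde x)$.
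\end{proposition}

Proposition \ref{prop:good} is proved in Appendix \ref{app:steps}.

\medskip
\textit{Proof of Theorem \ref{thm:main}.} We take $C\ge100$. The right inequality in \eqref{eq:cond} always holds, by \eqref{eq:sandwich} and $P\preceq I-\Pi$. If $t\ge1$, then $\lambda_-=0$ and $\lambda_+=1$, and nothing else is left to prove. So let $t<1$, which implies $\underline m\ge100k$.

(i) Let $\V$ be good and let $\Pi_0$ and $\Pi_1$ project onto $Q\V$ and $P\V$. Then $P=PE+\Pi_1$ and $E+\Pi_1=I-\Pi_0$. Since $\lambda_-\le1$, the left half of \eqref{eq:good} gives
\begin{equation}\label{eq:low0}
H+P\succeq\lambda_-\big(H/\alpha+I-\Pi_0\big).
\end{equation}
For every $Y\succeq0$,
\begin{equation}\label{eq:rho}
\frac{H+\rho Y}{\max\{\rho,\alpha\}}\preceq \frac H\alpha+Y\preceq\frac{H+\rho Y}{\min\{\rho,\alpha\}} .
\end{equation}
Combining \eqref{eq:sandwich}, \eqref{eq:low0} and \eqref{eq:rho} we obtain
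\begin{equation}\label{eq:low}
B\succeq\ell_-\big(H+\rho(I-\Pi_0)\big).
\end{equation}
Hence $v\T Bv\ge\ell_-v\T Nv$ on $\Ker(\Pi_0)$, which has codimension at most $k$. On $\Ker(\Pi_1)$, which has codimension at most $2k$, we have $Pv=PEv$. There \eqref{eq:sandwich}, the right half of \eqref{eq:good} and \eqref{eq:rho} give $v\T Bv\le\ell_+v\T Nv$. The claim follows from the Courant--Fischer theorem.

(ii) We move part of the noise into the signal; compare the noise folding of \cite{ace}. Write $e=Az+e'$, where
$$
z\sim\mathcal N\big(0,\tfrac12\varepsilon^2I_n\big),\qquad
e'\sim\mathcal N\big(0,\varepsilon^2(I_m-\tfrac12A_0A_0\T)\big),
$$
and $O,z,e'$ are independent. This gives the correct joint law of $(O,e)$, and $b=A(\tilde x+z)+e'$. Given $O$, the vector $Qz$ is independent of $(Az,e')$. Therefore, given $(O,e)$, the whole run is determined, while $Qz\sim\mathcal N(0,\frac12\varepsilon^2Q)$. Put
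$$
w:=(Q-\Pi)(x_1-\tilde x-z).
$$
This vector is nonzero almost surely. It does not change if $x_1$ is replaced by another point of the affine hull, so its conditional mean has norm at most $\Delta$.

Apply Proposition \ref{prop:good}, conditionally on $(z,e')$, with signal $\tilde x+z$ and noise $e'$. The space $Q\V$ is spanned by the vectors $Q(x_i-\tilde x-z)$. For $j=0$ this is part of the proposition. For $k=1$ it holds because $Q\V$ contains $w\ne0$ and has dimension at most one. Thus, with probability at least $1-p$, inequality \eqref{eq:low0} holds with
\begin{equation}\label{eq:Pi0}
\Pi_0=\Pi+ww\T/\|w\|^2 .
\end{equation}
By Markov's inequality, outside a set of $(O,e)$ of probability $2p$, this event has conditional probability at least $1/2$. Fix such a pair $(O,e)$. Any one $z$ in the event gives, by \eqref{eq:low}, the claim on a subspace of codimension one.

Now fix $v$ and put $v':=(I-\Pi)v$. If $v'=0$, then \eqref{eq:low} already gives the left inequality in \eqref{eq:cond} at $v$. Otherwise project $w$ onto $\ran(Q-\Pi)\cap v'^\perp$, a space of dimension $n'\ge n-m-k\ge0.99(n-m)\ge99$. A noncentral chi-square variable stochastically dominates the central one, so Chebyshev's inequality gives
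$$
\PP\Big(\dist(w,\R v')^2<\tfrac14\varepsilon^2(n-m)\ \Big|\ O,e\Big)
\le\PP\big(\chi^2_{n'}<\tfrac23n'\big)\le\frac{18}{n'}<\frac14 .
$$
By Markov's inequality, $\|w\|^2>4\Delta^2+2\varepsilon^2(n-m)$ has conditional probability at most $1/4$. Consequently some $z$ avoids both of these events and satisfies \eqref{eq:low0} with \eqref{eq:Pi0}. For this $z$,
$$
v\T(I-\Pi_0)v=\|v'\|^2\,\frac{\dist(w,\R v')^2}{\|w\|^2}\ge\frac{\|v'\|^2}{\kappa}.
$$
Inequality \eqref{eq:low} now yields $v\T Bv\ge(\ell_-/\kappa)\,v\T N_\Pi v$. This conclusion does not involve $z$, and $v$ was arbitrary. \hfill$\square$

\medskip
We now read off the three cases of Subsection \ref{subsec:access}, with $m$ a fixed fraction of $n$ and $p$ a fixed negative power of $n$. At the limit, $t=\mathcal O(\sqrt{\log n/n})$. At most one eigenvalue lies below $\ell_-$ and at most two lie above $\ell_+$. With Gaussian noise, part (ii) bounds these three as well. With exact Newton steps, $t=o(1)$ throughout the first $o(\sqrt{n/\log n})$ iterations, and each iteration adds at most three to the number of outliers allowed. With inexact steps, $t=o(1)$ throughout the first $o(n)$ PCG iterations. A union bound makes these statements simultaneous over the iterations. In no case does $t$ depend on $W$, $l$, $c$, $\mu$ or the signal.

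The lower endpoint is positive as soon as $\sqrt{d/n}+t<\sqrt{m/n}$. In the regime considered in \cite{dfg}, $\nu$ is of order $1/\mu$ and $\Lambda\to\infty$. By \eqref{eq:dd0} it is then enough that $d_0$ stays below $m$ by a fixed factor. For real $W$ of rank $n$ we have $d_0\le\sigma$. For iTV, $d_0$ is the number of connected regions of the image left after the differences in $\mathcal B$ are removed, which can be much smaller than $\sigma$.

For example, take $W=I$, $\delta=0$ and $\rho=\alpha=1/4$, with $n$ large. For $d=m/2$ our interval is approximately $[0.10,\,2.40]$. In contrast, W-RIP already fails for $\sigma=m/10$, however $A$ is scaled. Indeed, by the limit law quoted next, the Gram matrix of a single fixed set of $m/10$ columns has condition number above $3$.

\subsection{Sharpness}

Let $\delta=0$ and $\rho=\alpha$. Let $W$ be the projector onto the last $n-d_0$ coordinates, $W^*\tilde x=0$ and $e=0$. Then $x_{c,\mu}=\tilde x$ and $H=(c/\mu)W$. As $\mu\to0$ we have $d\to d_0$ and
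$$
N^{-1/2}BN^{-1/2}\to diag(P_{11}/\alpha,\ I),
$$
where $P_{11}$ is the leading $d_0\times d_0$ block of $P$. Let $n\to\infty$ with $m/n\to\sin^2\phi$ and $d_0/n\to\sin^2\theta$, where $0<\theta<\min\{\phi,\pi/2-\phi\}$. By Wachter's theorem \cite{wachter}, the empirical spectral distribution of $P_{11}$ converges to a law whose support is $[\sin^2(\phi-\theta),\,\sin^2(\phi+\theta)]$. Therefore neither endpoint in (i) can be moved inwards by a fixed amount, even if $o(n)$ outliers are allowed.

The threshold $m$ cannot be raised for any $A$. If $H$ has $m+s$ eigenvalues not exceeding $\eta$, their eigenspace meets $\Ker(A)$ in dimension at least $s$. Then $N^{-1}B$ has $s$ eigenvalues not exceeding $\eta/\rho$.

Finally, general procedures do produce $k$ small outliers. Take $\delta=0$, $\tilde x=0$ and $e=0$. Explicit steps at $k$ coordinate vectors reveal the kernel vectors $x_i-A\T Ax_i$. Let $H$ be a large multiple of the projector onto their orthogonal complement. Then $d\approx k$, and $B$ has $k$ zero eigenvalues. We do not claim that pdNCG attains this count.

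\subsection{Solving systems with the preconditioner}

For orthonormal rows, $Qv=v-A\T Av$. Thus $\Pi$ is available from products which PCG has already computed. By the Woodbury formula, setting up $N_\Pi=N-\rho\Pi$ costs at most $k-1$ further solves with $N$ per Newton iteration, and no further product with $A$. Reusing earlier CG directions in a preconditioner is a familiar idea, see \cite{mn}. Here it comes with the following guarantee, in exact arithmetic.

\begin{corollary}\label{cor:pcg}
Let $\delta=0$, $\rho=\alpha$, $\tilde x$ be fixed and $e\sim\mathcal N(0,\varepsilon^2I)$ with $\varepsilon>0$. Let $r_s$ be the factor by which $s$ PCG iterations reduce the error in the $B$-norm. The following bounds apply to systems with $\lambda_->0$.
\begin{itemize}
\item[(i)] At $x_{c,\mu}$, with preconditioner $N$ and $k=j=1$ in \eqref{eq:t}, with probability at least $1-3p$,
$$
r_s\le\frac{2\kappa\lambda_+}{\lambda_-}
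\left(\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}}\right)^{s-3},\qquad s\ge3 .
$$
\item[(ii)] Run pdNCG from zero, and precondition each system by $N_\Pi$, with $\Pi$ built from the products made before that system. Fix $\bar k$, and take $k=\bar k$ and $j=0$ in \eqref{eq:t}. With probability at least $1-2\bar kp$, every system which is started after fewer than $\bar k$ PCG iterations in total satisfies
$$
r_s\le\frac{2}{\lambda_-}\left(8+\frac{16\|\tilde x\|^2}{\varepsilon^2(n-m)}\right)
\exp\big(-2\sqrt{\lambda_-}\,(s-1)\big),\qquad s\ge1 .
$$
\end{itemize}
\end{corollary}

\begin{proof}
For any polynomial of degree at most $s$ with value one at zero, $r_s$ is at most its largest modulus on the preconditioned spectrum. In (i), take a linear factor vanishing at each outlier, multiplied by the scaled Chebyshev polynomial of degree $s-3$ for $[\ell_-,\ell_+]$. On this interval the factors of the large outliers have modulus at most one. By \eqref{eq:cond}, the factor of the small outlier has modulus at most $\kappa\lambda_+/\lambda_-$.

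For (ii), apply Theorem \ref{thm:main}(ii), for each $k\le\bar k$, to the run stopped after $k$ steps, and take a union bound. Increasing $t$ only weakens the bounds, and $\Delta\le\|\tilde x\|$ because $x_1=0$. The eigenvalues of $\alpha N_\Pi^{-1}B$ lie in $[\lambda_-/\kappa,1]$, and all but one lie in $[\lambda_-,1]$. Use one linear factor, the Chebyshev polynomial of degree $s-1$, and $(1-u)/(1+u)\le\exp(-2u)$.
\end{proof}

For $d<\underline m$ and $t\to0$, the rate in (i) tends to $\sqrt{d(n-m)/(m(n-d))}$. This is the rate found in \cite{lp2} for an orthogonal sketch which is independent of the problem.

\section{Conclusions}\label{sec:concl}

For randomly oriented measurements, the preconditioner of \cite{dfg} needs neither a restricted isometry nor closeness to the solution. Its quality is governed by the effective number of flat directions, through bounds which are sharp for orthonormal rows. The dependence of the iterates on the measurements appears only as a small number of outliers, and with noisy data these can be controlled. It remains open whether similar bounds hold for fast transforms with less randomness.

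\appendix

\section{A fixed curvature matrix}\label{app:fixed}

In both appendices $\tilde x$ and $e$ are fixed. Partial knowledge of $O$ is recorded by a \emph{state}. This is an $n\times n$ partial isometry $J$ whose range is invariant under $P_0$. Its \emph{domain} is $\V(J):=\ran(J\T)$. Let $\mathcal J_i$ be the compact set of states with $\rk(Q_0J)\le i$ and $\rk(P_0J)\le2i$. A state or an orthogonal matrix \emph{extends} $J$ if it agrees with $J$ on $\V(J)$. The orthogonal extensions are
\begin{equation}\label{eq:ext}
O=J+U_1O'U_2\T,
\end{equation}
where the columns of $U_1$ and $U_2$ are orthonormal bases of $\Ker(J\T)$ and $\Ker(J)$, and $O'$ is orthogonal. If $O$ extends $J\in\mathcal J_i$, then $\V(J)$ is invariant under $P=O\T P_0O$, with $\dim Q\V(J)\le i$ and $\dim P\V(J)\le2i$.

Let $\PP_J$ be the law of \eqref{eq:ext} for Haar distributed $O'$. It is weakly continuous in $J$. Indeed, a state close to $J$ has the form $UJU'$ with orthogonal $U,U'$ close to $I$, and its law is the image of $\PP_J$ under $O\mapsto UOU'$.

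We use the following case of Gordon's inequality \cite{gordon}, in the form given in \cite{toh}. Let $\mathcal C$ be a compact set of unit vectors in a Euclidean space $\mathcal L$, and let $\mathcal K$ be a uniformly random subspace of codimension $m'$. If $\zeta\in\mathcal L$ and $\zeta'\in\R^{m'}$ are independent standard Gaussian vectors, then
\begin{equation}\label{eq:gordon}
\PP(\mathcal K\cap\mathcal C\ne\emptyset)\le2\,\PP\Big(\max_{w\in\mathcal C}\zeta\T w\ge\|\zeta'\|\Big).
\end{equation}

\begin{lemma}\label{lem:fixed}
Fix $J\in\mathcal J_k$, $H\succeq0$ and $t$ with $24k/\underline m\le t<1$. Under $\PP_J$, the subspace $\V(J)$ is good with probability at least $1-12\exp(-\underline m t^2/128)$.
\end{lemma}

\begin{proof}
Let $\mathcal L:=\V(J)^\perp$, with projector $E$. Then $P\mathcal L$ and $Q\mathcal L$ form a uniformly random orthogonal splitting of $\mathcal L$. Their dimensions are fixed, and are at least $m-2k$ and $n-m-2k$.

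Define $H_{\mathcal L}$ on $\mathcal L$ by $u\T H_{\mathcal L}u:=\min\{v\T Hv:Ev=u\}$. The minimizing $v$ can be chosen linearly in $u$, and $\|v\|\ge\|u\|$. By the Courant--Fischer theorem, the $i$th smallest eigenvalue of $H_{\mathcal L}$ is at least that of $H$. Hence $T:=(I+H_{\mathcal L}/\alpha)^{-1}$ satisfies $T\preceq I$ and $\tr T\le d$. Put
$$
\mathcal S:=\{u\in\mathcal L:\ u\T T^{-1}u\le1\}.
$$
If $v\T(H+\alpha E)v=0$, all three forms in \eqref{eq:good} vanish at $v$. If $v\T(H+\alpha E)v=\alpha$, then $u:=Ev\in\mathcal S$ and $v\T(H+PE)v=\alpha+\|Pu\|^2-\alpha\|u\|^2$. So it suffices to show
\begin{equation}\label{eq:target}
\lambda_--\alpha\le\|Pu\|^2-\alpha\|u\|^2\le\lambda_+-\alpha\qquad\forall u\in\mathcal S .
\end{equation}
The substitution $(P,m,\phi)\to(Q,n-m,\pi/2-\phi)$ turns $\lambda_-$ into $1-\lambda_+$, and the left inequality into the right one. We therefore treat only the left one. It is trivial for $\theta\ge\phi$. Assume $\theta<\phi$, so that $\sin\theta=\sqrt{d/n}+t$.

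Let $\mathcal C$ be the compact set of unit vectors $w\in\mathcal L$ for which some $u\in\mathcal S$ satisfies
\begin{equation}\label{eq:C}
\sin\phi\ w\T u-\cos\phi\ \|u-(w\T u)w\|\ge\sin\theta .
\end{equation}
We apply \eqref{eq:gordon} to $\mathcal K=Q\mathcal L$ and $m'=\dim P\mathcal L$, with both Gaussian vectors divided by $\sqrt n$. Put $s:=t\cos\phi/4$. Then
$$
\EE\|\zeta'\|\ge\sqrt{(m'-1)/n}\ge\sin\phi-3k/\sqrt{mn}\ge\sin\phi-s/2 .
$$
By Gaussian concentration, each of the inequalities
$$
\|\zeta\|\le1+s,\qquad
\max_{u\in\mathcal S}\zeta\T u=\|T^{1/2}\zeta\|\le\sqrt{d/n}+s,\qquad
\|\zeta'\|\ge\sin\phi-s
$$
fails with probability at most $\exp(-ns^2/8)\le\exp(-\underline mt^2/128)$. Suppose that all three hold and that $\zeta\T w\ge\|\zeta'\|$ for some $w\in\mathcal C$. As $s<\sin\phi$, the component of $\zeta$ orthogonal to $w$ has squared norm at most
$$
(1+s)^2-(\sin\phi-s)^2\le\cos^2\phi+4s\le(\cos\phi+t/2)^2 .
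$$
The vector $u$ in \eqref{eq:C} has $\|u\|\le1$ and $w\T u>0$. Hence
$$
\zeta\T u\ge\sin\theta-s-t/2>\sqrt{d/n}+s,
$$
a contradiction. Thus $Q\mathcal L$ misses $\mathcal C$ with probability at least $1-6\exp(-\underline mt^2/128)$.

On this event take a nonzero $u\in\mathcal S$ and write $\|Pu\|=\|u\|\sin(\phi-\xi)$, with $\phi-\xi\in[0,\pi/2]$. If $\xi\le\theta$, then $\alpha\|u\|^2-\|Pu\|^2\le\alpha-\lambda_-$, since $\|u\|\le1$. If $\xi>\theta$, the failure of \eqref{eq:C} for $w=Qu/\|Qu\|$ says that $\|u\|\sin\xi<\sin\theta$. Therefore
$$
\alpha\|u\|^2-\|Pu\|^2=\|u\|^2\sin\xi\,\sin(2\phi-\xi)
\le\sin^2\theta\,\frac{\sin(2\phi-\xi)}{\sin\xi}.
$$
The last fraction equals $\sin2\phi\cot\xi-\cos2\phi$, which decreases in $\xi$. So the right side is at most $\sin\theta\sin(2\phi-\theta)=\alpha-\lambda_-$.
\end{proof}

\section{Conditioning on the steps}\label{app:steps}

An implicit step biases the unknown part of $O$ by the determinant of a Hessian. The first lemma shows that this bias is mild, however ill-conditioned the Hessian is. We write $\|\cdot\|_{L^q}$ for norms of random variables.

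\begin{lemma}\label{lem:moment}
Let $J$ be a state of rank $r$, let $G\succeq0$ be fixed, and let $q\ge2$ be an integer. Under $\PP_J$, the determinant $\mathcal D:=\det(G+A\T A)$ satisfies
$$
\|\mathcal D\|_{L^q}\le4^r(3n)^{q-1}\|\mathcal D\|_{L^1}.
$$
\end{lemma}

\begin{proof}
First consider an $s\times s$ minor $M$ of the Haar matrix $O'$ in \eqref{eq:ext}. Let $X$ be a standard Gaussian $(n-r)\times s$ matrix with top square block $X_1$. By the polar decomposition, $\det(X_1)^2$ is distributed as a product of independent copies of $M^2$ and $\det(X\T X)$. It is also distributed as a product of independent $\chi^2_1,\dots,\chi^2_s$. The ratio of the $L^q$ norm to the $L^1$ norm is at least one, and is multiplicative over independent factors. Moreover, $\EE(\chi_i^2)^q=i(i+2)\cdots(i+2q-2)\le(i+q-1)^q$. Hence
\begin{equation}\label{eq:minor}
\frac{\|M^2\|_{L^q}}{\|M^2\|_{L^1}}\le\prod_{i=1}^s\Big(1+\frac{q-1}i\Big)\le(3n)^{q-1}.
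\end{equation}

By the Cauchy--Binet formula for $[G^{1/2},\,O\T A_0\T]$, the determinant $\mathcal D$ is a sum of squares of functions $\det[F,\,O\T Y]$, with $F$ and $Y$ fixed. Each such function which is not identically zero is a constant multiple of one of the form
$$
\Phi(O)=\det(Y\T OZ)=\det\big(Y\T JZ+(U_1\T Y)\T O'(U_2\T Z)\big),
$$
where now $Y$ and $Z$ have orthonormal columns and $\ran(Z)=\ran(F)^\perp$.

Rotate the columns of $Y$ so that $Y\T JJ\T Y$ is diagonal. Then $Y\T J$ has at most $r$ nonzero rows. Also, the columns of $U_1\T Y$ are orthogonal, because their Gram matrix is $I-Y\T JJ\T Y$. Choose the basis $U_1$ so that the nonzero ones are multiples of distinct coordinate vectors. Treat $Z$ and $U_2$ in the same way. Now $Y\T JZ$ vanishes outside a block with at most $r$ rows and $r$ columns. Expanding the determinant of the sum in complementary minors, and collecting equal terms, gives
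$$
\Phi=\sum_a\gamma_aM_a ,
$$
a combination of at most $4^r$ distinct minors of $O'$. The empty minor is one.

Distinct minors are orthogonal in $L^2$, since changing the sign of a suitable row or column of $O'$ changes the sign of exactly one of them. By \eqref{eq:minor} and the Cauchy--Schwarz inequality,
$$
\|\Phi\|_{L^{2q}}\le(3n)^{(q-1)/2}\sum_a|\gamma_a|\,\|M_a\|_{L^2}\le2^r(3n)^{(q-1)/2}\|\Phi\|_{L^2}.
$$
So every square in the Cauchy--Binet sum obeys the required bound. The triangle inequality in $L^q$ gives it for $\mathcal D$.
\end{proof}

Fix $J\in\mathcal J_{i-1}$, where $i\le k$. We say that $J'\in\mathcal J_i$ \emph{answers} $x$ if $J'$ extends $J$ and, with $h:=x-\tilde x$,
$$
h\in\V(J')\qquad\mbox{and}\qquad A_0\T(A_0J'h-e)\in\ran(J').
$$
This is a closed condition on $(x,J')$. When it holds, all orthogonal extensions of $J'$ give the same $Ax-b$ and the same $A\T(Ax-b)$.

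\begin{lemma}\label{lem:step}
Let $\mathcal F$ be a Borel set of pairs $(x,O)$, with sections $\mathcal F_x$. Suppose that $\PP_{J'}(\mathcal F_x)\le p'$ whenever $J'$ answers $x$.
\begin{itemize}
\item[(i)] For every fixed $x$, $\PP_J(\mathcal F_x)\le p'$.
\item[(ii)] Let $\hat x$ be the result of an implicit step with a fixed function $R_i$, and let $q\ge2$ be an integer. Then, with $K:=64^k(3n)^{q-1}$,
$$
\PP_J\big(\hat x\mbox{ exists and }(\hat x,O)\in\mathcal F\big)\le K\,p'^{\,1-1/q}.
$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) For fixed $x$, reveal in turn the vectors $y:=Oh$, $O\T P_0y$ and $O\T A_0\T(A_0y-e)$. Each is the image of an already known vector under $O$ or $O\T$. By invariance of Haar measure, $O$ remains uniform among the matrices consistent with what has been revealed. Knowing the three vectors is the same as knowing the restriction $J(x,O)$ of $O$ to
\begin{equation}\label{eq:newV}
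\V(J)+\mbox{span}\{Qh,\ Ph,\ A\T(Ax-b)\}.
\end{equation}
This restriction belongs to $\mathcal J_i$ and answers $x$. Given it, $O$ has law $\PP_{J(x,O)}$. Averaging proves (i).

(ii) Put $f_O(x):=R_i(x)+\frac12\|Ax-b\|^2$. Let $u_s$ be the uniform probability density on the ball of radius $s$ about zero in $\R^n$. Define a measure $\pi_s$ on triples $(x,J',O)$ by
$$
\int\varphi\,d\pi_s:=\EE_J\int_{\R^n}\varphi\big(x,J(x,O),O\big)\,u_s(\nabla f_O(x))\,\det\nabla^2f_O(x)\,dx .
$$
A convex function with equal gradients at two points is affine between them. Thus $\nabla f_O$ is injective on the open set where the determinant is positive, and a change of variables shows that $\pi_s$ has mass at most one.

Let $\varphi\ge0$ be continuous with compact support, and put $q':=q/(q-1)$. The function
$$
\bar\varphi(x,J'):=\big(\EE_{J'}\,\varphi(x,J',O)^{q'}\big)^{1/q'}
$$
is also continuous with compact support. For fixed $x$, condition on $J(x,O)$. This fixes $\nabla f_O(x)$. H\"older's inequality and Lemma \ref{lem:moment}, with $r\le3k$ and $G=\nabla^2R_i(x)$, give
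$$
\EE_J\big[\varphi\,\det\nabla^2f_O(x)\,\big|\,J(x,O)\big]
\le K\,\bar\varphi\ \EE_J\big[\det\nabla^2f_O(x)\,\big|\,J(x,O)\big].
$$
Integration yields $\int\varphi\,d\pi_s\le K\int\bar\varphi\,d\pi_s$.

Along a sequence $s\to0$ the measures $\pi_s$ converge vaguely to a measure $\pi$ of mass at most one. It is carried by the closed set on which $J'$ answers $x$, and it inherits the last inequality. Let $\pi'$ be obtained from $\pi$ by keeping $(x,J')$ and drawing $O$ afresh from $\PP_{J'}$. Another use of H\"older's inequality gives $\int\varphi\,d\pi\le K(\int\varphi^{q'}d\pi')^{1/q'}$. By regularity of finite Borel measures, this extends to indicators of Borel sets. Therefore
\begin{equation}\label{eq:pi}
\pi\big((x,O)\in\mathcal F\big)\le K\,\pi'\big((x,O)\in\mathcal F\big)^{1/q'}\le K\,p'^{\,1/q'} .
\end{equation}

It remains to compare $\pi$ with the law of $(\hat x,O)$. When $\hat x$ exists, $\nabla f_O$ is a diffeomorphism from a neighbourhood of $\hat x$ onto a neighbourhood of zero. So, for continuous compactly supported $\varphi(x,O)\ge0$, the inner integral in the definition of $\pi_s$ has lower limit at least $\varphi(\hat x,O)$. By Fatou's lemma,
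$$
\EE_J\big[\varphi(\hat x,O);\ \hat x\mbox{ exists}\big]\le\int\varphi\,d\pi .
$$
This also extends to indicators of Borel sets, and \eqref{eq:pi} completes the proof.
\end{proof}

\textit{Proof of Proposition \ref{prop:good}.} We have $t\ge t^2\ge24k/\underline m$, so Lemma \ref{lem:fixed} applies.

Consider a state $J\in\mathcal J_i$ and a procedure which performs only steps $i+1,\dots,k$, of the prescribed types. Say that it \emph{fails from $J$} if it is completed, but there is no $J''\in\mathcal J_k$ such that $J''$ extends $J$, $O$ extends $J''$, and $\V(J'')$ is good and contains $x_{i+1}-\tilde x,\dots,x_k-\tilde x$. This is a Borel event, because the requirements on $J''$ are closed and $\mathcal J_k$ is compact. Let $p_i$ be the supremum of its $\PP_J$-probability over all such states and procedures.

For $i=k$ the output $H$ is fixed and we may take $J''=J$. Lemma \ref{lem:fixed} gives $p_k\le12\exp(-\underline mt^2/128)$.

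Next take $J\in\mathcal J_{i-1}$ and a procedure starting at step $i$. Let $\mathcal F$ consist of the pairs $(x,O)$ for which it fails from $J$ when its first point is set to $x$. If $J'$ answers $x$, then under $\PP_{J'}$ the first answer is constant, so the remaining steps form a fixed procedure. Failure from $J$ implies that this remaining procedure fails from $J'$. Hence $\PP_{J'}(\mathcal F_x)\le p_i$. By Lemma \ref{lem:step},
$$
p_{i-1}\le p_i\ \ \mbox{for an explicit step},\qquad
p_{i-1}\le Kp_i^{1-1/q}\ \ \mbox{for an implicit step}.
$$
For $j\ge1$ choose $q=j+1$, so that $(1-1/q)^j\ge1/3$. For every $j\ge0$ we obtain
$$
p_0\le64^{jk}(3n)^{j^2}\,12^{1/3}\exp(-\underline mt^2/384).
$$
This is at most $p$ when the constant $C$ in \eqref{eq:t} is large enough. Since $\mathcal J_0=\{0\}$ and $\PP_0$ is Haar measure, the first claim follows.

If $j=0$, reveal the three vectors from the proof of Lemma \ref{lem:step}(i) at each step. Given all of them, $H$ is fixed and $O$ has law $\PP_J$, where $J\in\mathcal J_k$ is built by \eqref{eq:newV}. For this state $Q\V(J)$ is spanned by the vectors $Q(x_i-\tilde x)$. Lemma \ref{lem:fixed} gives the second claim. \hfill$\square$

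\end{document}
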